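# Data-Independent Upper and Lower Bounds for Generalized Linear Fractional Programming with Arbitrarily Many Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the number of linear programs needed to minimize a sum of $p$ linear ratios over a polytope, when the denominators are positive and the coefficients have arbitrary signs. The error allowed is $\epsilon$ times the range of the whole sum, which cancellation can make arbitrarily smaller than the range of each term. Let $r+1\ge2$ be the dimension of the space spanned by the denominators. We prove that $p^{O(r)}(\epsilon^{-1}\log(2/\epsilon))^r$ linear programs suffice, whatever the numbers of variables and constraints and the size of the coefficients. For fixed $r$ this is a fully polynomial approximation scheme with $p$ as part of the input. Conversely, for $\epsilon\le1/(50r)$, a deterministic method that sees the polytope only through convex or quasiconvex subproblems needs at least $(p/(200r^2\epsilon))^r-1$ of them in the worst case. Under the exponential time hypothesis, no algorithm has a running-time exponent $o(r)$.**

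***Index Terms*—Generalized linear fractional programming; Global optimization; Cancellation; Approximation scheme; Oracle complexity.**

## I. Introduction

We study the generalized linear fractional programming problem

$$\text{GLFP}\left\{\begin{array}{lll} v= & \min & \Phi(x)=\sum\limits_{i=1}^{p}\delta_i\dfrac{n_i(x)}{d_i(x)} \\ & \text{s.t.} & x\in D=\{x\in R^n\mid Ax\le b\}. \end{array}\right.$$

Here $D$ is nonempty and bounded, $n_i$ and $d_i$ are affine, and $d_i>0$ on $D$. No sign condition is placed on $\delta_i$ or $n_i$. Put

$$\Delta=\max_D\Phi-\min_D\Phi,\qquad r=\dim\operatorname{span}\{d_1,\dots,d_p\}-1.$$

Then $r\le\min\{n,p-1\}$, and $r$ is small whenever the denominators depend on a few aggregate quantities. If $r=0$, then $\Phi$ is a single ratio, so we assume $r\ge1$. For $0<\epsilon\le1$, an *$\epsilon$-solution* is a point $x\in D$ with $\Phi(x)\le v+\epsilon\Delta$.

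GLFP is NP-hard already for $p=2$ [1]. With arbitrary signs, a multiplicative guarantee would decide the sign of $v$, and after a constant is added to $\Phi$ this is the exact decision problem. We therefore measure the error against the range, as in [2,3]. This measure does not depend on how $\Phi$ is written as a sum.

For $p=1$, one linear program (LP) solves the problem [4], and for $p=2$ there is a parametric simplex method [5]. For larger $p$, most global methods subdivide a space of ratios, numerators or denominators [6,7,8], or the original space when its dimension is low [9]. Our starting point is the algorithm of Zhang, Li and Liu [10], which treats arbitrary $\delta_i$ by affine estimators, bisection and two pruning rules. They prove convergence, without a bound on the work. These methods estimate each ratio separately, so their errors reflect the individual terms even when the terms cancel. Example 1 shows that the resulting cost can be exponential with one variable and two ratios.

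The closest approximation schemes are those of Depetrini and Locatelli [11] and Mittal and Schulz [12]. They give multiplicative guarantees for a fixed number of positive ratios, and their subproblem counts grow with the bit length of the data. Schemes relative to the range are known for quadratic programs with few negative eigenvalues [3], for quadratic programs of fixed rank with few integer variables [13], and for polynomials in fixed dimension [14,15]. We know of no such scheme in the published literature for signed sums of ratios.

This paper proves the following results.

(1) The polytope $D$ can be covered by $p^{O(r)}$ polytopes, on each of which the ratios fall into at most $r+1$ blocks. The denominators in a block are nearly proportional, and each block sum has range at most $4\Delta$ (Theorem 5).

(2) An $\epsilon$-solution can be found with $p^{O(r)}(\epsilon^{-1}\log(2/\epsilon))^r$ LPs, or with $p^{O(p)}\epsilon^{-(p-1)}$ LPs. The implied constants are absolute. For rational data, the running time is the same bound times a fixed polynomial in the input length and $\log(2/\epsilon)$ (Theorems 5 and 6).

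(3) For $\epsilon\le1/(50r)$, deterministic methods that access $D$ only through quasiconvex subproblems need $(p/(200r^2\epsilon))^r-1$ of them (Theorem 7). So for fixed $r$, among data-independent bounds in this model, our exponent of $1/\epsilon$ is optimal and our exponent of $p$ is optimal up to an absolute factor.

(4) Under the exponential time hypothesis (ETH), a running-time exponent $o(r)$ is impossible for any algorithm (Theorem 8). Also, no data-independent bound exists in the model of (3) once a denominator may be a product of two affine functions (Example 3).

Section II linearizes one block. Section III gives two subdivision techniques, which create the blocks and limit the cancellation between them. Section IV states and analyzes the algorithm. Section V contains the examples and lower bounds.

## II. Linearization of a block of ratios

Regard affine functions of $x$ as linear forms on the cone

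$$K=\{\lambda(x,1)\mid \lambda>0,\ x\in D\}.$$

Write $\rho_i=\delta_in_i/d_i$ and $\Phi_I=\sum_{i\in I}\rho_i$. These functions are constant on rays. Let $V$ be the span of the denominators.

A *cell* is a nonempty subset of $K$ defined by finitely many further homogeneous weak linear inequalities. It corresponds to a polytope in $D$. Optimizing a linear ratio over a cell takes one LP [4], and so does testing for emptiness. Empty pieces of a subdivision are always discarded. For a function $f$ and forms $e,e'$ positive on a cell $C$, let

$$\operatorname{osc}_Cf=\max_Cf-\min_Cf,\qquad H_C(e,e')=\frac{\max_C(e/e')}{\min_C(e/e')}.$$

The quantity $H_C$ is symmetric, does not increase when $C$ shrinks, and satisfies $H_C(e,e'')\le H_C(e,e')H_C(e',e'')$. Logarithms are to base 2.

A *block* is a set $I\subseteq\{1,\dots,p\}$ together with one of its denominators $d$, called its *leader*. It is *tight* on $C$ if $H_C(d_i,d)\le1+1/p$ for all $i\in I$.

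We first choose coordinates for the denominators of a block that are adapted to the shape of $C$, in the spirit of the rounding step of [3]. Let

$$S=\{z\in C\mid d(z)=1\},\qquad U=S-S,\qquad Y=\{(d_i(u))_{i\in I}\mid u\in U\}.$$

Since $d$ vanishes on $U$, the span of $Y$ has dimension $s\le\min\{r,|I|-1\}$. A linear optimization over $Y$ takes two LPs. The span is found by at most $p$ such optimizations: repeatedly maximize a functional that vanishes on the points already found and is independent of the functionals already known to vanish on $Y$.

We use the following result of Awerbuch and Kleinberg [16]. For a compact set spanning an $s$-dimensional space, $O(s^2\log(2s))$ linear optimizations find $s$ points of the set such that every point of the set is a linear combination of them with coefficients in $[-2,2]$. Hence $p^{O(1)}$ LPs give $u_1,\dots,u_s\in U$ and $\xi_1,\dots,\xi_s\in V$ such that

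$$|\xi_l(h)|\le2,\qquad d_i\Big(h-\sum_{l=1}^s\xi_l(h)u_l\Big)=0\qquad(h\in U,\ i\in I).\tag{1}$$

Define

$$e_l=d+\tfrac12\big(\xi_l-(\min\nolimits_S\xi_l)\,d\big),\qquad E_I=\{d,e_1,\dots,e_s\}.$$

Then $E_I\subset V$, $|E_I|\le|I|$, and $d\le e\le2d$ on $C$ for every $e\in E_I$.

Given a point $z^0\in K$ and a denominator $d'$, define the *tangent ratio*

$$T_{I,d'}(z)=\Phi_I(z^0)+\frac{d'(z^0)}{d'(z)}\,\nabla\Phi_I(z^0)\cdot z.\tag{2}$$

It is a single linear ratio, and it is additive in $I$. Throughout, set $\eta=\epsilon/(2^{15}p^6)$.

**Theorem 1.** Let $I$ be tight on $C$ with leader $d$, and suppose that $\operatorname{osc}_C\Phi_I\le4\Delta$. Let $C'\subseteq C$ be a cell and $d'$ a denominator such that $H_{C'}(e,d)\le1+\eta$ for all $e\in E_I\cup\{d'\}$. Then for all $z^0,z\in C'$,

$$|\Phi_I(z)-T_{I,d'}(z)|\le\frac{\epsilon\Delta}{4p}.$$

**Proof.** Markov's inequality [17] states that $\max_{[0,1]}|g'|\le2p^2\max_{[0,1]}|g|$ for a univariate polynomial $g$ of degree at most $p$. For $y\in S$, every $u\in U$ has the form $(y'-y)-(y''-y)$ with $y',y''\in S$. Applying the inequality on the two segments from $y$, we get

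$$\max_S|\partial_ug|\le\kappa\max_S|g|,\qquad\kappa=4p^2,\tag{3}$$

for every multivariate polynomial $g$ of degree at most $p$.

Subtract a constant from $\Phi_I$ to obtain $\phi$ with $|\phi|\le2\Delta$ on $S$. Put $Q=\prod_{i\in I}(d_i/\min_Sd_i)$ and $F=\phi Q$. Both are polynomials of degree at most $p$. Tightness gives $1\le Q\le3$ and $|F|\le6\Delta$ on $S$. For $u,u'\in U$,

$$\begin{aligned}Q\,\partial_u\phi&=\partial_uF-\phi\,\partial_uQ,\\ Q\,\partial_u\partial_{u'}\phi&=\partial_u\partial_{u'}F-\phi\,\partial_u\partial_{u'}Q-\partial_u\phi\,\partial_{u'}Q-\partial_{u'}\phi\,\partial_uQ.\end{aligned}$$

By (3), on $S$ we have $|\partial_u\phi|\le12\kappa\Delta$ and

$$|\partial_u\partial_{u'}\phi|\le84\kappa^2\Delta=1344p^4\Delta=:\Gamma.\tag{4}$$

Scale $z$ and $z^0$ to lie in $S$, and let $h=z-z^0$. The hypothesis gives $|e_l(h)|\le2\eta$, so $|\xi_l(h)|\le4\eta$. Since $U$ is convex and symmetric, $u=\sum_l\xi_l(h)u_l$ lies in $4r\eta U$. By (1), all denominators of the block vanish at $h-u$. Thus $\phi$ is affine in that direction, and $\partial_{h-u}^2\phi=0$. From (4) and $4r\eta\le1$,

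$$|\partial_h^2\phi|=|2\partial_h\partial_u\phi-\partial_u^2\phi|\le12r\eta\Gamma\quad\text{on }S.$$

Euler's identity gives $\nabla\Phi_I(z^0)\cdot z^0=0$. So on $S$, $T_{I,d}$ is the first-order Taylor polynomial of $\Phi_I$ at $z^0$, and

$$|\Phi_I(z)-T_{I,d}(z)|\le6r\eta\Gamma\le8064p^5\eta\Delta\le\Delta.$$

In particular $|T_{I,d}(z)-\Phi_I(z^0)|\le5\Delta$. Replacing $d$ by $d'$ multiplies this difference by a number in $[(1+\eta)^{-1},1+\eta]$. The total error is therefore at most $(8064p^5+5)\eta\Delta\le2^{13}p^5\eta\Delta=\epsilon\Delta/(4p)$. ∎

## III. Subdivision techniques

To apply Theorem 1, we must produce tight blocks of small range. Covering the full range of each $d_i/d_j$ by a geometric grid would do so, but the number of cells would depend on the data. We use geometric grids, as in [11,12], only on intervals whose endpoint ratio is bounded in advance.

If $1/\gamma$ is a positive integer, $\alpha>0$ and $\Lambda>1$, the break points $2^k(1+l\gamma)\alpha$ with $0\le l<1/\gamma$ cut $[\alpha,\Lambda\alpha]$ into at most $\gamma^{-1}\lceil\log\Lambda\rceil$ intervals. Each has endpoint ratio at most $1+\gamma$. We call this the *$\gamma$-grid*.

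### A. Aligning the denominators

**Theorem 2.** Let $E_1,\dots,E_k\subset V$ be families of forms positive on a cell $C$, with $\sum_j|E_j|\le p$. Suppose that each $E_j$ has a member $g_j$ with $g_j\le e\le2g_j$ on $C$ for all $e\in E_j$. For a tolerance $0<\theta\le1$, put

$$\gamma=1/\lceil10p^2/\theta\rceil,\qquad G(\theta)=\gamma^{-1}\lceil\log\gamma^{-1}\rceil.$$

Then $C$ is covered by at most $p^{6r}$ cells with the following property. Each of them, for some $\tau\in\{0,\dots,r\}$, is cut into at most $G(\theta)^\tau$ cells $C'$, and the families are divided into at most $r+1-\tau$ classes, so that

$$H_{C'}(e,e')\le1+\theta$$

whenever $e$ and $e'$ belong to families of the same class.

**Proof.** Consider the bases $B$, chosen among the given forms, of the space that these forms span. There are at most $p^{r+1}\le p^{2r}$ of them. For each basis, write $e=\sum_{\beta\in B}a_{e\beta}\beta$, and set

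$$c_{j\beta}=\max_{e\in E_j}|a_{e\beta}|,\qquad C_B=\{z\in C\mid c_{j\beta}\beta(z)\le2g_j(z)\text{ for all }j,\beta\}.$$

These sets cover $C$, by Auerbach's maximal determinant argument. Indeed, for $z\in C$, choose $B$ to maximize the absolute determinant of the vectors $\beta/\beta(z)$. Cramer's rule then gives $|a_{e\beta}|\beta(z)\le e(z)\le2g_j(z)$ for $e\in E_j$.

Cut $C_B$ by the hyperplanes

$$c_{j\beta}\beta=c_{j\beta'}\beta',\qquad c_{j\beta}\beta=\gamma c_{j\beta'}\beta',$$

for all $j$ and all $\beta\ne\beta'$ with nonzero coefficients. There are fewer than $2p^3$ of them. They are homogeneous in the positive coordinates $(\beta(z))_{\beta\in B}$, so they form an arrangement in dimension at most $r$. It has at most $(2p^3)^r\le p^{4r}$ closed chambers. This gives the $p^{6r}$ cells.

Fix one of them. For each $j$, some $\beta_j\in B$ maximizes $c_{j\beta}\beta$ throughout the cell. For each $\beta\ne\beta_j$, the ratio $c_{j\beta}\beta/(c_{j\beta_j}\beta_j)$ stays in $[0,\gamma]$ or stays in $[\gamma,1]$. In the latter case, join $\beta$ to $\beta_j$ by an edge.

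Take a spanning tree of each component of this graph on $B$, and let $\tau$ be the total number of tree edges. Apply the $\gamma$-grid to the ratio on each tree edge. This gives at most $G(\theta)^\tau$ cells $C'$. Put $E_j$ and $E_{j'}$ in the same class when $\beta_j$ and $\beta_{j'}$ lie in the same tree. There are at most $r+1-\tau$ trees, and $H_{C'}(\beta,\beta')\le(1+\gamma)^r$ within each tree.

For $e\in E_j$, consider on $C'$ the identity

$$\frac{e}{c_{j\beta_j}\beta_j}=\sum_{\beta\in B}\frac{a_{e\beta}\beta}{c_{j\beta_j}\beta_j}.$$

The left side is at least $1/2$ by the definition of $C_B$. Each term on the right has constant sign and modulus at most 1, and the term for $\beta_j$ is constant. Another term from the tree of $\beta_j$ oscillates by at most $1-(1+\gamma)^{-r}\le r\gamma$. A term from a different tree has modulus at most $\gamma$. Hence the sum oscillates by at most $r^2\gamma$, and $H_{C'}(e,\beta_j)\le1+2r^2\gamma$. For two forms in one class, it follows that

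$$H_{C'}(e,e')\le(1+2r^2\gamma)^2(1+\gamma)^r\le\exp(5r^2\gamma)\le\exp(\theta/2)\le1+\theta.\qquad∎$$

The construction adds $O(p^3)$ inequalities to each cell. The chambers can be listed by inserting the hyperplanes one at a time, using $p^{O(r)}$ LPs that do not involve $D$.

### B. Separating the blocks

Theorem 2 gives tight blocks, but their sums may still cancel. The next result recovers a partial sum from the total when the poles along a line have a gap. It is an instance of the separation of singularities of univariate rational functions (see [18] and the survey [19]), and its proof uses the classical Blaschke product argument.

**Theorem 3.** Let $y,z\in K$ and $t_i=d_i(y)/d_i(z)$. If $I$ is a nonempty proper subset of $\{1,\dots,p\}$ and

$$\min_{j\notin I}t_j\ge(4p)^4\max_{i\in I}t_i,$$

then $|\Phi_I(y)-\Phi_I(z)|\le2\Delta$.

**Proof.** Let $a_i=\rho_i(y)-\rho_i(z)$. For complex $w$, define

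$$g(w)=\Phi(y-wz)-\Phi(y)=\sum_{i=1}^p\frac{a_iw}{t_i-w}.$$

For real $w\le0$ we have $y-wz\in K$, so $|g(w)|\le\Delta$. The rational function

$$g(\zeta^2)\prod_{i=1}^p\frac{\sqrt{t_i}-\zeta}{\sqrt{t_i}+\zeta}$$

has no pole in $\operatorname{Re}\zeta\ge0$ or at infinity. Its modulus is at most $\Delta$ on the imaginary axis, and hence on the half-plane by the maximum principle.

Let $R_0=(4p)^2\max_{i\in I}t_i$. Each $w$ with $|w|=R_0$ equals $\zeta^2$ for some $\zeta$ in the half-plane. Every $\sqrt{t_i}/|\zeta|$ is then at most $1/(4p)$ or at least $4p$. Therefore

$$|g(w)|\le\Delta\Big(\frac{4p+1}{4p-1}\Big)^p\le\Delta\exp(2/3)\le2\Delta.$$

The mean of $w/(t_i-w)$ over this circle is $-1$ if $t_i<R_0$, and $0$ if $t_i>R_0$. So the mean of $g$ is $-\sum_{i\in I}a_i$, and the bound follows. ∎

Two given points need not have such a gap. However, away from the extremes of the ratios between leaders, a single point $y$ supplies the gap for every $z$.

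Suppose that $\{1,\dots,p\}$ is partitioned into blocks that are tight on $C$. For the leaders $d_k,d_l$ of distinct blocks, let $m_{kl}=\max_Cd_l/d_k$. With $\Lambda=(4p)^5$, define the *core*

$$C^\circ=\{z\in C\mid\Lambda d_l(z)\le m_{kl}d_k(z)\text{ for all such ordered pairs }(k,l)\}.\tag{5}$$

If there is only one block, then $C^\circ=C$.

**Theorem 4.** If $C^\circ$ is nonempty, then $\operatorname{osc}_{C^\circ}\Phi_I\le4\Delta$ for every block $I$.

**Proof.** The case of one block is immediate. Otherwise, let $d_k$ be the leader of $I$. For each other leader $d_l$, choose $y^l\in C$ with $d_k(y^l)=1$ and $d_l(y^l)=m_{kl}$. Then $y=\sum_ly^l$ lies in $C$, with $d_k(y)\le p$ and $d_l(y)\ge m_{kl}$.

Take $z\in C^\circ$ with $d_k(z)=1$, and put $t_i=d_i(y)/d_i(z)$. Then $t_k\le p$, and (5) gives $t_l\ge\Lambda$ for every other leader. By tightness on $C$, each $t_i$ is within a factor 2 of the value for its leader. Thus $t_i\le2p$ for $i\in I$, while $t_j\ge\Lambda/2=2p(4p)^4$ for $j\notin I$. Theorem 3 gives $|\Phi_I(z)-\Phi_I(y)|\le2\Delta$. Since $y$ does not depend on $z$, the result follows. ∎

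## IV. Algorithm and its complexity

### A. Branching rule

Set $\theta=1/(2p^2)$. A *node* is a cell $C$ with a partition of $\{1,\dots,p\}$ into blocks. It is processed as follows:

(i) compute the numbers $m_{kl}$, and record the core (5) with the current blocks if it is nonempty;

(ii) for each ordered pair $(k,l)$ of distinct leaders and each interval of the $\theta$-grid on $[m_{kl}/\Lambda,m_{kl}]$, form a child by restricting $d_l/d_k$ to that interval;

(iii) in this child, merge the two blocks and keep $d_k$ as leader.

The core and the children cover $C$, and each child has one block fewer than its parent.

### B. Algorithm statement

**Step 1.** Apply Theorem 2 to $K$ and the families $\{d_1\},\dots,\{d_p\}$, with tolerance $\theta$. Each resulting cell is a root node. Its blocks are the classes, with arbitrary leaders.

**Step 2.** Apply the branching rule until every node has been processed.

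**Step 3.** On each recorded core, compute the families $E_I$ of Section II, and apply Theorem 2 to them with tolerance $\eta$. On each resulting cell $C'$, choose a point $z^0$. For each class, let $J$ be the union of its blocks, choose one of their leaders $d'$, and form $T_J=T_{J,d'}$ by (2).

**Step 4.** For every class except the first, compute the range of $T_J$ on $C'$ and cut it into $N_0=\lceil10p/\epsilon\rceil$ equal intervals. Each choice of intervals defines a *final cell*. On it, let $R$ be the tangent ratio of the first class plus the midpoints of the chosen intervals.

**Step 5.** Minimize the linear ratio $R$ over each final cell. Among these minimizers, return one with the least value of $\Phi$.

The algorithm does not need to know $\Delta$.

### C. Complexity analysis

**Theorem 5.** The following hold, with absolute implied constants.

(a) There are $p^{O(r)}$ recorded cores, and they cover $K$. Each has at most $r+1$ blocks. These are tight, and their sums have oscillation at most $4\Delta$ on the core.

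(b) The final cells cover $K$, and $|\Phi-R|\le\epsilon\Delta/2$ on each of them.

(c) The output is an $\epsilon$-solution. The numbers of final cells and of LPs are at most

$$p^{O(r)}\big(\epsilon^{-1}\log(2/\epsilon)\big)^r,\tag{6}$$

and each cell is defined by $O(p^3)$ additional inequalities. With a variant of Step 3, the bound (6) can be replaced by $p^{O(p)}\epsilon^{-(p-1)}$.

**Proof.** (a) Step 1 creates at most $p^{6r}G(\theta)^r=p^{O(r)}$ roots, each with at most $r+1$ blocks. So the trees of Step 2 have depth at most $r$. A node has $O(p^4\log p)$ children, and the total number of nodes is $p^{O(r)}$. A node with one block equals its core, so the cores cover $K$.

By induction, at depth $j$ every denominator and its leader $d$ satisfy $H_C(d_i,d)\le(1+\theta)^{j+1}$. Since

$$(1+\theta)^{r+1}\le\exp\big(1/(2p)\big)\le1+1/p,$$

all blocks are tight. Theorem 4 gives the bound on the oscillation.

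(b) By (a) and Theorem 2, Theorem 1 applies to every block on every cell $C'$ of Step 3. Summing over at most $p$ blocks gives

$$\Big|\Phi-\sum_JT_J\Big|\le\frac{\epsilon\Delta}{4},\qquad\sum_J\operatorname{osc}_{C'}T_J\le p\Big(4\Delta+\frac{\epsilon\Delta}{2p}\Big)\le5p\Delta.$$

The replacements by midpoints add an error of at most $5p\Delta/(2N_0)\le\epsilon\Delta/4$. Steps 3 and 4 preserve the covering.

(c) Let $z^*$ be a global minimizer, and let $z$ minimize $R$ on a final cell containing $z^*$. By (b),

$$\Phi(z)\le R(z)+\epsilon\Delta/2\le R(z^*)+\epsilon\Delta/2\le v+\epsilon\Delta.$$

In Step 3, a core is first covered by $p^{6r}$ cells. One with parameter $\tau$ is cut into at most $G(\eta)^\tau$ pieces, and Step 4 cuts each piece into at most $N_0^{r-\tau}$ final cells. Since $N_0\le G(\eta)$, a core yields at most $p^{6r}G(\eta)^r$ pieces, counting the empty ones. Here $G(\eta)=O(p^8\epsilon^{-1}\log(2p/\epsilon))$. Each node or piece requires $p^{O(1)}$ LPs, which proves (6). Steps 1 and 3 each add $O(p^3)$ inequalities, and Steps 2 and 4 add $O(p^2)$.

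For the variant, do not use Theorem 2 in Step 3. Instead, cut the interval $[1,2]$ for each ratio $e_l/d$ into $\lceil1/\eta\rceil$ equal parts, and let each block be its own class. Theorem 1 still applies. With $k$ blocks there are at most $p-k$ such ratios. So a core yields at most $\lceil1/\eta\rceil^{p-k}N_0^{k-1}\le\lceil1/\eta\rceil^{p-1}$ final cells. ∎

Maximizing $R$ on the same cells gives a point within $\epsilon\Delta$ of the maximum. If $\widehat\Delta$ is the difference between the two objective values found and $\epsilon<1/2$, then $\Delta\le\widehat\Delta/(1-2\epsilon)$. Thus the algorithm also supplies an explicit lower bound for $v$.

**Theorem 6.** For rational data of bit length $L$, the running time is bounded by (6), or by the bound for the variant, times a polynomial in $L$ and $\log(2/\epsilon)$ whose degree is an absolute constant.

**Proof.** We may assume that $1/\epsilon$ is an integer and that every LP returns a vertex. It suffices to bound the sizes of the LPs. Scale each inequality to integer coefficients, and call the largest bit length of a coefficient its height. For a cell, let $W$ be the sum of the heights of its inequalities plus a fixed, sufficiently large polynomial in $L$ and $\log(2/\epsilon)$.

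By Cramer's rule and Hadamard's inequality, each extreme ray of the cell has an integer generator whose entries have $O(W)$ bits. Every new inequality or objective is a combination of the $2p$ forms $n_i,d_i$. Its multipliers are computed from the data, the grid points and the values of these forms at $O(p)$ generators, by a bounded number of layers of quotients and of sums, products and determinants of order $O(p)$. Its height is therefore $p^{O(1)}W$.

One subdivision adds $O(p^3)$ inequalities, so it multiplies $W$ by $p^{O(1)}$. A final cell results from $O(r)$ subdivisions. Hence every LP has size $p^{O(r)}$ times a fixed polynomial in $L$ and $\log(2/\epsilon)$. A polynomial-time LP algorithm completes the proof. ∎

Theorem 5 also limits the number of deep local minima. Call $x,y\in D$ *$\epsilon$-separated* if every path in $D$ between them reaches a value greater than $\max\{\Phi(x),\Phi(y)\}+\epsilon\Delta$.

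**Corollary 1.** A set of pairwise $\epsilon$-separated points has cardinality at most (6).

**Proof.** A linear ratio is monotone on a segment. By Theorem 5(b), two points of the same final cell are therefore not $\epsilon$-separated. ∎

## V. Examples and lower bounds

The constants above have not been optimized, and we make no claim about practical speed. The following examples are analyzed exactly.

**Example 1.** For $0<\sigma<1/1350$, consider

$$\min\ \frac1x-\frac1{x+\sigma}\quad\text{s.t.}\quad1\le x\le2.$$

Here $0<\Phi<\sigma$, so $\Delta<\sigma$. On an interval $[l,u]$ of width $w$, the lower estimator $\Phi^l$ of [10] satisfies

$$\Phi(x)-\Phi^l(x)=\frac{(x-\sqrt{lu})^2}{lux}+\frac{(x-l)(u-x)}{(l+\sigma)(u+\sigma)(x+\sigma)}\ge\frac{w^2}{675}.$$

Indeed, both denominators are at most 27. Also $\sqrt{lu}-l\in[0.4w,0.5w]$, so one of the numerators is at least $w^2/25$.

If $w^2\ge1350\sigma$, then $\Phi^l<-\sigma$ on the whole interval, while every upper bound $UB$ is positive. The pruning rules of [10] remove only points with $\Phi^l>UB$ or $\Phi<v$, so they remove nothing. Such an interval also leaves a gap greater than $\Delta$. That algorithm therefore needs at least $(1350\sigma)^{-1/2}-1$ bisections to reach any tolerance $\epsilon\Delta$. This is exponential in the bit length when $\sigma$ is a power of $1/2$. Theorem 5 gives $O(1/\epsilon)$ LPs for all $\sigma$.

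**Example 2.** Let $P,M$ be positive integers with $N=PM\ge2$. On the simplex $\Sigma=\{\mu\in R^N\mid\mu\ge0,\ \sum_j\mu_j=1\}$, put $t=\sum_j4^j\mu_j$. For $1\le m\le P$, define

$$A_m(j)=\min\{3,\max\{0,j/M-m+2\}\},\qquad G_m=\sum_{j=1}^NA_m(j)\mu_j\Big(\frac{4^j}{t}-1\Big).$$

Let $\alpha_0=1$, $\alpha_P=0$, and $\alpha_m=t/(t+4^{mM})$ for $0<m<P$. Consider the convex combination

$$\psi=\sum_{m=1}^P(\alpha_{m-1}-\alpha_m)G_m=G_1+\sum_{m=1}^{P-1}\alpha_m(G_{m+1}-G_m).$$

Each $G_m$ has the form $f/t-g$ with $f,g$ linear, and

$$\frac{t}{t+c}\Big(\frac ft-g\Big)=\frac{f+cg}{t+c}-g.$$

So $\psi$ is a linear function plus $P$ linear ratios whose denominators lie in the span of $1$ and $t$. It vanishes at the vertices of $\Sigma$. We claim that

$$\frac{1-\max_j\mu_j}{8M}\le\psi(\mu)\le3.\tag{7}$$

Write $t=4^s$ with $1\le s\le N$, and let $\pi_j=\mu_j(4^{j-s}-1)$. The vector $\pi$ is a difference of two probability vectors. It is nonpositive for $j\le s$ and nonnegative for $j>s$. Hence $F(h)=\sum_{j>h}\pi_j$ lies in $[0,1]$. Summation by parts gives

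$$G_m=\sum_{h=1}^{N-1}\big(A_m(h+1)-A_m(h)\big)F(h)\in[0,3],$$

which proves the upper bound.

If $s=N$, then $\mu$ is a vertex and the lower bound is trivial. Otherwise put $h=\lfloor s\rfloor$. Apart from one integer nearest to $s$, every $j$ has $|4^{j-s}-1|\ge1/2$. Thus

$$F(h)=\tfrac12\sum_j|\pi_j|\ge\tfrac14\big(1-\max_j\mu_j\big).$$

Choose $k$ with $(k-1)M\le s<kM$. For $|m-k|\le1$ we have $A_m(h+1)-A_m(h)=1/M$, so $G_m\ge F(h)/M$. These indices have total weight

$$\alpha_{\max\{k-2,0\}}-\alpha_{\min\{k+1,P\}}\ge\tfrac45-\tfrac15>\tfrac12,$$

and (7) follows.

Now take $r$ copies, and define

$$\Phi(\mu^1,\dots,\mu^r)=\sum_{a=1}^r\psi(\mu^a)\quad\text{on }\Pi=\Sigma^r.\tag{8}$$

After the linear parts are collected into one term, this is a sum of $rP+1$ ratios whose denominators span a space of dimension $r+1$. Also $0\le\Phi\le3r$. For $J=(j_1,\dots,j_r)\in\{1,\dots,N\}^r$, define the cap

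$$O_J=\Big\{\mu\in\Pi\ \Big|\ \sum_a(1-\mu^a_{j_a})<\tfrac12\Big\}.$$

The $N^r$ caps are disjoint and relatively open, and each contains a zero of $\Phi$. Their complement $D_0$ in $\Pi$ is a polytope, which is nonempty because $\Pi$ is connected. By (7),

$$\Phi\ge\frac1{16M}\quad\text{on }D_0.\tag{9}$$

For the first lower bound, the algorithm knows $\Phi$ and learns about $D$ only through *queries*. A query is a lower semicontinuous quasiconvex function $f$, with values in $R\cup\{+\infty\}$, on the set where all denominators are positive. The answer is an arbitrary minimizer of $f$ over $D$, or the statement that $f=+\infty$ on $D$. This includes minimizing a linear function, a convex function or a linear ratio over $D$ with any additional closed convex constraints. The algorithm of Section IV accesses $D$ only in this way. The proof is an adversary argument in the manner of [2].

**Theorem 7.** Let $1\le r<p$ and $0<\epsilon\le1/(50r)$. Suppose that an algorithm makes at most $q$ queries and returns an $\epsilon$-solution with probability at least $\lambda$ on every instance with parameters $p,r$. Then

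$$q\ge\lambda\Big(\frac{p}{200r^2\epsilon}\Big)^r-1.$$

Moreover, some such instance has at least $(p/(200r^2\epsilon))^r$ pairwise $\epsilon$-separated global minimizers.

**Proof.** Take $P=\lfloor(p-1)/r\rfloor$ and $M=\lfloor1/(50r\epsilon)\rfloor$. Then $N=PM\ge p/(200r^2\epsilon)$. If $N=1$ there is nothing to prove. Otherwise use (8), padded with zero terms, and the polytopes $D_J=D_0\cup O_J$, obtained from $\Pi$ by cutting off every cap but one.

On $D_J$ we have $v=0$ and $\epsilon\Delta\le3r\epsilon<1/(16M)$. By (9), every $\epsilon$-solution lies in $O_J$.

Fix an answer to each query for $D_0$, and let the oracle for $D_J$ give the same answer whenever it is correct. For a query $f$, this answer is incorrect only if $O_J$ meets

$$\{\mu\in\Pi\mid f(\mu)<\min\nolimits_{D_0}f\}.$$

This set is convex and disjoint from $D_0$. Being connected, it meets at most one cap.

Fix the random choices of the algorithm, and run it for at most $q$ queries with the answers for $D_0$. The run is unchanged on all but at most $q$ of the polytopes $D_J$, and its output lies in at most one cap. So the algorithm succeeds for at most $q+1$ indices $J$. Averaging over the random choices gives $\lambda N^r\le q+1$.

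Finally, take $D=\Pi$. Its $N^r$ vertices are global minimizers. Any path between two of them meets $D_0$, so they are $\epsilon$-separated by (9). ∎

The coefficients in (8) have up to $\Theta(N)$ bits. Theorem 7 therefore does not exclude a smaller power of $1/\epsilon$ in a bound that also depends on the data. The next result allows such dependence and places no restriction on the method. It uses the theorem of [20] that, under ETH, no algorithm decides in time $f(r)N^{o(r)}$, for a computable $f$, whether a graph on $N$ vertices has a clique of size $r$.

**Theorem 8.** Under ETH, no algorithm finds $\epsilon$-solutions of explicitly given rational instances in time $f(r)(L/\epsilon)^{o(r)}$ for a computable $f$. This remains true if the instances are restricted to $\epsilon=1/(50r)$, and also if they are restricted to $p=r+1$.

**Proof.** Given a graph on $\{1,\dots,N\}$ with $N\ge r\ge2$, use (8) with $(P,M)=(N,1)$ or $(P,M)=(1,N)$, respectively. Set $\epsilon=1/(50rM)$. Let $D$ consist of the points of $\Pi$ satisfying

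$$\mu^a_j+\mu^{a'}_l\le1\quad\text{whenever }a\ne a'\text{ and }j,l\text{ are equal or nonadjacent}.$$

The barycenter of $\Pi$ is feasible, and $L/\epsilon$ is polynomial in $N$.

If an $r$-clique exists, then $v=0$, and every $\epsilon$-solution has value less than $1/(16M)$. Conversely, a feasible point with such a value lies in some $O_J$, by (9). Then $\mu^a_{j_a}>1/2$ for all $a$, and the constraints force $j_1,\dots,j_r$ to form a clique. An $\epsilon$-solution therefore decides the clique problem. ∎

**Example 3.** Theorem 5 does not extend to denominators with two affine factors. On $\Sigma$, let

$$t=\sum_j4^j\mu_j,\qquad t'=\sum_j4^{-j}\mu_j,\qquad\psi=1-\frac1{tt'}.$$

Since $(4^k+4^{-k})/2\ge2$ for integers $k\ne0$, we have

$$tt'\ge2-\sum_j\mu_j^2\ge2-\max_j\mu_j.$$

So $\psi$ vanishes at the vertices and satisfies (7) with $M=1$, for every $N$. The proof of Theorem 7 then shows that a deterministic method needs $N-1$ queries for this single fraction at $\epsilon=1/50$. As $N$ is arbitrary, no data-independent bound exists for this larger class.
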